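# The scalarized Fermat rule for Lipschitz objectives on weakly compactly generated Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a weakly compactly generated Banach space (for instance, a separable one), and let $Y$ be any Banach space ordered by a non-trivial closed convex pointed cone. We prove that, arbitrarily near a local Pareto solution of a locally Lipschitz mapping from $X$ to $Y$, some scalarization by a positive functional of norm one has a Clarke subgradient of arbitrarily small norm. No compactness of the mapping, smoothness of $Y$ or interior point of the cone is required. On the same spaces $X$, the rule extends to sums with closed multifunctions and to cone constraints, and its proof gives an open mapping theorem of Clarke–Pourciau type. The rule fails, with $Y=\ell_\infty$, on every $X$ containing $\ell_1(\omega_1)$. Hence a Banach function space over a $\sigma$-finite measure satisfies it for all $Y$ exactly when its norm is order continuous.

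**Key words.** Pareto solution – Clarke subdifferential – Coderivative – Scalarization – Open mapping theorem

*Mathematics Subject Classification:* 49J52, 90C29, 46B26

## 1. Introduction

This paper concerns necessary optimality conditions for the problem

$$C-\min_{x\in X}\ \big(\phi(x)+\Phi(x)\big). \tag{1.1}$$

The data are real Banach spaces $X$ and $Y$, a locally Lipschitz mapping $\phi:X\to Y$, a multifunction $\Phi:X\to2^Y$ with closed graph, and a closed convex pointed cone $C\neq\{0\}$ in $Y$. A pair $(\bar x,\bar y)\in\mathrm{Gr}(\Phi)$ is a *local Pareto solution* of (1.1) if

$$\phi(x)+y\notin\phi(\bar x)+\bar y-(C\setminus\{0\})$$

for all $x$ near $\bar x$ and all $y\in\Phi(x)$. When $\Phi\equiv\{0\}$, we call $\bar x$ a local Pareto solution for $\phi$.

Zheng and Ng [24, Theorem 3.1] treated the case $\phi=0$ in arbitrary Banach spaces. For each $\varepsilon>0$ they found a point $(x_\varepsilon,y_\varepsilon)\in\mathrm{Gr}(\Phi)$ near the solution and a unit vector $c^*$ in the dual cone $C^+$ such that

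$$0\in D_c^*\Phi(x_\varepsilon,y_\varepsilon)(c^*+\varepsilon B_{Y^*})+\varepsilon B_{X^*}. \tag{1.2}$$

Here $D_c^*$ is the coderivative generated by Clarke's normal cone.

For the graph of a nonsmooth Lipschitz mapping, this normal cone is very large (cf. [22]), and (1.2) may carry no information. Suppose, for example, that $\phi:\mathbb R\to\mathbb R$ is Lipschitz, that $\phi'\in\{1,2\}$ almost everywhere, and that both values occur with positive measure in every interval. Then $\phi$ is strictly increasing, yet $D_c^*\phi(x)(1)=\mathbb R$ for every $x$. In the scalar case one avoids this by passing to the epigraph, which leads back to Clarke's subdifferential $\partial_c$. The corresponding condition for a vector objective is

$$0\in\partial_c(c^*\circ\phi)(x_\varepsilon)+\varepsilon B_{X^*},\qquad \|x_\varepsilon-\bar x\|\le\varepsilon,\quad c^*\in C^+,\quad\|c^*\|=1. \tag{1.3}$$

We call (1.3) the *scalarized Fermat rule*. It implies the coderivative rule for $\phi$ (see Section 2), and it involves only real-valued functions. Does it hold at every local Pareto solution?

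For finite dimensional $Y$ it does, even with $\varepsilon=0$ (cf. [3, 15]). In infinite dimensions the usual proof breaks down at the chain rule: multipliers converge only in the weak$^*$ topology, and $\partial_c(y^*\circ\phi)(x)$ is not stable under this convergence. Earlier work meets the difficulty in three ways.

- *Restricting the mapping.* One assumes that $\phi$ is compactly (or strictly) Lipschitzian, so that its difference quotients in each direction have norm convergent subsequences [7, 10, 13, 23]. This already excludes $x\mapsto|x|$ on $L^1[0,1]$.
- *Restricting both spaces.* One assumes that $X$ and $Y$ are Asplund [16, 24]. This excludes $L^1$, $L^\infty$ and $C[0,1]$.
- *Weakening the conclusion.* One replaces $\varepsilon B_{X^*}$ by a weak$^*$ neighborhood of the origin [17, 19]. The residual is then controlled in only finitely many directions.

The same difficulty affects infinite dimensional versions of the open mapping theorem of Clarke [2] and Pourciau [20]. These use reflexivity [9], a bound on a measure of noncompactness [1, 18], or an assumed chain rule [12]; see also [11].

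We show that a mild condition on $X$ alone suffices. Recall that $X$ is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set. Separable spaces, reflexive spaces and the spaces $L^1(\mu)$ with $\mu$ $\sigma$-finite are WCG. Our main results are as follows.

(i) If $X$ is WCG, then (1.3) holds for every $Y$, every $C$ and every locally Lipschitz $\phi$. More generally, local Pareto solutions of (1.1) satisfy

$$0\in\partial_c(c^*\circ\phi)(x_\varepsilon)+D_c^*\Phi(x_\varepsilon,y_\varepsilon)(c^*+\varepsilon B_{Y^*})+\varepsilon B_{X^*} \tag{1.4}$$

(Theorem 3.3). Lipschitz cone constraints with values in any Banach space may be added (Theorem 3.4).

(ii) If $X$ contains an isomorphic copy of $\ell_1(\omega_1)$, as $\ell_\infty$ and $L^\infty[0,1]$ do, then (1.3) fails for some Lipschitz mapping into $\ell_\infty$ with its natural cone (Theorem 4.1). Together with (i), this decides the question for all Banach function spaces over $\sigma$-finite measures (Corollary 4.1).

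(iii) Suppose that $X$ is WCG and that, near a point, all Clarke subgradients of the functions $y^*\circ\phi$ with $\|y^*\|=1$ have norm at least $\kappa>0$. Then $\phi$ is open there with rate $\kappa$ (Corollary 5.1).

The idea is to adapt the scalarizing function to the mapping. A non-Asplund space $Y$ has too few smooth convex functions to serve all mappings at once. When $X$ is separable, however, the Clarke subdifferentials of all scalarizations of one mapping are determined by countably many convex functions of the multiplier. A small penalty built from these functions makes the chain rule exact (Lemma 2.1). Summing squares of convex functions is a device from locally uniformly rotund renorming [5, 21]; to our knowledge its use here is new. We pass from separable to WCG spaces by a separable reduction in which the multiplier is allowed to change.

## 2. Preliminaries

We write $B_X$ for the closed unit ball of $X$, $B(x,\delta)$ for an open ball, and $d_S=d(\cdot,S)$ for the distance to a set $S$. The product $X\times Y$ carries the sum norm, so its dual ball is $B_{X^*}\times B_{Y^*}$.

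For $\Theta\subset Y^*$, put $\sigma_\Theta(y):=\sup_{\theta\in\Theta}\langle\theta,y\rangle$. For a closed convex cone $C$, put $C^+:=\{y^*:\langle y^*,c\rangle\ge0\text{ for all }c\in C\}$. The separation theorem gives

$$d(y,-C)=\max\{\langle\theta,y\rangle:\ \theta\in C^+\cap B_{Y^*}\}. \tag{2.1}$$

For a locally Lipschitz function $f:X\to\mathbb R$, let

$$f^\circ(x;h):=\limsup_{u\to x,\ t\downarrow0}\frac{f(u+th)-f(u)}t .$$

We use the following facts from [3, Chapter 2].

- The function $f^\circ(x;\cdot)$ is Lipschitz, and it is the support function of the weak$^*$ compact convex set $\partial_cf(x)$. The function $f^\circ(\cdot\,;h)$ is upper semicontinuous.
- One has $\partial_c(f+g)(x)\subset\partial_cf(x)+\partial_cg(x)$, and $0\in\partial_cf(x)$ at a local minimum point.
- If $f$ is $K$-Lipschitz and has a local minimum over a closed set $S$ at $x$, then $f+Kd_S$ has an unconstrained local minimum at $x$.
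- For $x\in S$, Clarke's normal cone $N_c(S,x)$ is the weak$^*$ closed cone generated by $\partial_cd_S(x)$. It is the polar of Clarke's tangent cone.

As in [24], we put

$$D_c^*\Phi(x,y)(y^*):=\{x^*\in X^*:\ (x^*,-y^*)\in N_c(\mathrm{Gr}(\Phi),(x,y))\}.$$

For a closed set $\Omega\subset X$, let $\Phi_\Omega(x):=\{0\}$ if $x\in\Omega$ and $\Phi_\Omega(x):=\emptyset$ otherwise. Then $D_c^*\Phi_\Omega(x,0)(y^*)=N_c(\Omega,x)$ for all $y^*$.

Let $\phi$ be locally Lipschitz and let $(h,k)$ be a Clarke tangent to $\mathrm{Gr}(\phi)$ at $(x,\phi(x))$. By [3, Theorem 2.4.5], $t^{-1}(\phi(u+th)-\phi(u))\to k$ as $u\to x$ and $t\downarrow0$. Thus $(y^*\circ\phi)^\circ(x;h)=\langle y^*,k\rangle$, and consequently

$$\partial_c(y^*\circ\phi)(x)\subset D_c^*\phi(x)(y^*).$$

The same observation shows that the tangent cone is $\{0\}$ in the example of Section 1.

We need three known results. In the third, $\hat\partial$ denotes the Fréchet subdifferential.

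**Proposition 2.1** (Ekeland [6]). *Let $f$ be continuous and bounded below on a complete metric space $M$, and let $m_0\in M$ and $\varepsilon>0$. Then some $m\in M$ satisfies $\varepsilon d(m,m_0)\le f(m_0)-f(m)$ and minimizes $f+\varepsilon d(\cdot,m)$.*

**Proposition 2.2** (Davis, Figiel, Johnson and Pełczyński [4]). *If $X$ is WCG, then there exist a reflexive space $V$ and a bounded linear operator $T:V\to X$ with dense range.*

**Proposition 2.3** (approximate mean value inequality, cf. [16, Section 3.2.2]). *Let $g$ be a Lipschitz function on a reflexive space $V$, and let $v_1,v_2\in V$ and $\eta>0$. Then there exist $v$ with $d(v,[v_1,v_2])<\eta$ and $v^*\in\hat\partial g(v)$ such that $\langle v^*,v_2-v_1\rangle>g(v_2)-g(v_1)-\eta$.*

The next lemma is our main tool.

**Lemma 2.1.** *Let $X$ be separable, let $W$ be a closed subspace of a Banach space $Y$, and let $\phi:X\to Y$ be Lipschitz. Let $\Theta\subset B_{Y^*}$ be nonempty, convex and weak$^*$ compact, and let $\gamma>0$. Then there exists a convex $1$-Lipschitz function $H$ on $Y$ such that $\sigma_\Theta-\gamma\le H\le\sigma_\Theta$ and the function $G(x,w):=H(\phi(x)+w)$ on $X\times W$ satisfies*

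$$\partial_cG(x,w)\subset\bigcup_{\theta\in\Theta}\partial_c(\theta\circ\phi)(x)\times\{\theta|_W\}\quad\text{for all }(x,w)\in X\times W. \tag{2.2}$$

*Proof.* Fix a countable dense set $D\subset X$. For $a,h\in D$ and rational $\delta>0$, define

$$q_{a,\delta,h}(\theta):=\sup\Big\{\frac{\langle\theta,\phi(u+th)-\phi(u)\rangle}{t}:\ u\in B(a,\delta),\ 0<t<\delta\Big\}.$$

These functions are bounded, convex and weak$^*$ lower semicontinuous on $\Theta$. If $x\in B(a,\delta)$, then $B(a,\delta)$ is a neighborhood of $x$ contained in $B(x,2\delta)$. Hence

$$(\theta\circ\phi)^\circ(x;h)=\inf\{q_{a,\delta,h}(\theta):\ x\in B(a,\delta)\}\quad\text{for }x\in X,\ h\in D. \tag{2.3}$$

Enumerate the functions $q_{a,\delta,h}$ as $q_1,q_2,\dots$ and put $m_n:=\sup_\Theta|q_n|$. Choose $c_n>0$ with $\sum_n4c_nm_n^2\le\gamma$, and let

$$p(\theta):=\sum_nc_n\,(q_n(\theta)+m_n)^2 .$$

Each $q_n+m_n$ is nonnegative on $\Theta$. Therefore $p$ is convex and weak$^*$ lower semicontinuous, $0\le p\le\gamma$, and

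$$p\Big(\frac{\theta+\theta'}2\Big)\le\frac{p(\theta)+p(\theta')}2-\frac{c_n}4\big(q_n(\theta)-q_n(\theta')\big)^2\quad\text{for every }n. \tag{2.4}$$

Define

$$H(y):=\max_{\theta\in\Theta}\big(\langle\theta,y\rangle-p(\theta)\big).$$

This function is convex and $1$-Lipschitz, and it lies between $\sigma_\Theta-\gamma$ and $\sigma_\Theta$. The set $\Theta(y)$ of maximizers is nonempty, convex and weak$^*$ compact.

Let $\theta\in\Theta(y)$ and $\theta'\in\Theta(y')$. Then

$$\langle\theta',y\rangle-p(\theta')\ge H(y')-\|y-y'\|\ge H(y)-2\|y-y'\|. \tag{2.5}$$

Testing the definition of $H(y)$ with $(\theta+\theta')/2$ and using (2.4) and (2.5), we obtain

$$c_n\big(q_n(\theta)-q_n(\theta')\big)^2\le4\|y-y'\|\quad\text{for every }n. \tag{2.6}$$

Now fix $(x,w)$ and put $y:=\phi(x)+w$. By (2.6), each $q_n$ is constant on $\Theta(y)$. By (2.3) and the density of $D$, the set $\partial_c(\theta\circ\phi)(x)$ is therefore the same for all $\theta\in\Theta(y)$. Fix $\theta_0\in\Theta(y)$. We claim that

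$$G^\circ((x,w);(h,k))\le(\theta_0\circ\phi)^\circ(x;h)+\sigma_{\Theta(y)}(k)\quad\text{for all }(h,k)\in X\times W. \tag{2.7}$$

By continuity we may assume that $h\in D$. Let $(x_j,w_j)\to(x,w)$ and $t_j\downarrow0$. Put $y_j:=\phi(x_j+t_jh)+w_j+t_jk$ and choose $\theta_j\in\Theta(y_j)$. Then $y_j\to y$ and

$$\frac{G(x_j+t_jh,w_j+t_jk)-G(x_j,w_j)}{t_j}\le\frac{\langle\theta_j,\phi(x_j+t_jh)-\phi(x_j)\rangle}{t_j}+\langle\theta_j,k\rangle .$$

If $x\in B(a,\delta)$, the first term on the right is eventually at most $q_{a,\delta,h}(\theta_j)$, which tends to $q_{a,\delta,h}(\theta_0)$ by (2.6). By (2.3), the upper limit of this term is at most $(\theta_0\circ\phi)^\circ(x;h)$. By (2.5) and the lower semicontinuity of $p$, every weak$^*$ cluster point of $(\theta_j)$ lies in $\Theta(y)$. Hence $\limsup_j\langle\theta_j,k\rangle\le\sigma_{\Theta(y)}(k)$, and (2.7) follows.

The right-hand side of (2.7) is the support function of the weak$^*$ compact convex set

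$$\partial_c(\theta_0\circ\phi)(x)\times\{\theta|_W:\ \theta\in\Theta(y)\}.$$

This set thus contains $\partial_cG(x,w)$. Its first factor does not depend on the choice of $\theta_0\in\Theta(y)$, so (2.2) holds. □

The second lemma replaces an inequality for Clarke's derivative, on a weakly compact set of directions, by one involving finitely many difference quotients.

**Lemma 2.2.** *Let $V$ be reflexive, $T:V\to X$ bounded and linear, $f:X\to\mathbb R$ Lipschitz, and $P:V\to\mathbb R$ continuous and convex. Suppose that, at some $x\in X$,*

$$f^\circ(x;Tv)+P(v)\ge0\quad\text{for all }v\in V.$$

*Let $D$ be dense in $X$ and let $n,\delta>0$. Then there exist a nonempty finite set $A\subset D\cap B(x,\delta)$ and a rational $t\in(0,\delta)$ such that*

$$\max_{a\in A}\frac{f(a+tTv)-f(a)}t+P(v)\ge-\delta\quad\text{for all }v\in nB_V .$$

*Proof.* Fix $v_0\in nB_V$. There exist $u\in X$ and $s>0$ such that $[u,u+sTv_0]\subset B(x,\delta)$ and

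$$\frac{f(u+sTv_0)-f(u)}s+P(v_0)>-\frac\delta3 .$$

Apply Proposition 2.3 to $g(v):=f(u+Tv)$ and the points $0$ and $sv_0$. We obtain $v'\in V$ and $v^*\in\hat\partial g(v')$ such that $a:=u+Tv'\in B(x,\delta)$ and $v_0$ belongs to

$$O:=\{v\in V:\ \langle v^*,v\rangle+P(v)>-\delta/3\}.$$

Since $v^*\in\hat\partial g(v')$, all sufficiently small $t>0$ satisfy

$$\frac{f(a+tTv)-f(a)}t\ge\langle v^*,v\rangle-\frac\delta3\quad\text{for all }v\in nB_V. \tag{2.8}$$

The set $O$ is weakly open because $P$ is weakly lower semicontinuous. By weak compactness, finitely many such sets cover $nB_V$. Choose a rational $t\in(0,\delta)$ for which (2.8) holds at each of the corresponding points $a$. These points satisfy the required inequality with $-2\delta/3$ on the right. Since $t$ is now fixed and $f$ is Lipschitz, we may move them into $D\cap B(x,\delta)$ while changing the quotients by at most $\delta/3$, uniformly in $v$. □

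## 3. Fermat rules in weakly compactly generated spaces

In this section $Y$ is an arbitrary Banach space. We first show that, near an approximate minimizer of a maximum of scalarizations, a single scalarization is approximately stationary.

**Theorem 3.1.** *Let $X$ be WCG, $\phi:X\to Y$ Lipschitz, and $S\subset X\times Y$ closed. Let $\Theta\subset B_{Y^*}$ be nonempty, convex and weak$^*$ compact, and put $G(x,y):=\sigma_\Theta(\phi(x)+y)$. Suppose that $e_0\in S$ and $\varepsilon,\lambda>0$ satisfy*

$$G(e_0)<\inf\{G(e):\ e\in S,\ \|e-e_0\|\le\lambda\}+\varepsilon\lambda. \tag{3.1}$$

*Then there exist $e=(x,y)\in S\cap B(e_0,\lambda)$ and $\theta\in\Theta$ such that*

$$(0,0)\in\partial_c(\theta\circ\phi)(x)\times\{\theta\}+N_c(S,e)+\varepsilon(B_{X^*}\times B_{Y^*}). \tag{3.2}$$

*Proof.* Let $L$ be a Lipschitz constant of $\phi$ and put $K:=L+1+\varepsilon$. Take $V$ and $T$ from Proposition 2.2.

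*Step 1: closed conditions on the multiplier.* For an open ball $U\subset X\times Y$, put

$$J_U(h,k):=K\sup_{e\in U}d_S^\circ(e;(h,k))+\varepsilon\|(h,k)\| .$$

This function is sublinear and Lipschitz. A *test* is a quadruple $\tau=(A,t,U,n)$ consisting of a nonempty finite set $A\subset X$, a number $t>0$, an open ball $U\subset X\times Y$ and a positive integer $n$. For $(v,k)\in nB_V\times nB_Y$, let $\Theta_\tau(v,k)$ be the set of all $\theta\in\Theta$ such that

$$\max_{a\in A}\frac{\langle\theta,\phi(a+tTv)-\phi(a)\rangle}t+\langle\theta,k\rangle+J_U(Tv,k)\ge-\frac1n. \tag{3.3}$$

Let $\Theta_\tau$ be the intersection of these sets over all $(v,k)\in nB_V\times nB_Y$. All of these sets are weak$^*$ compact.

Call a finite set $\Sigma$ of tests *inconsistent* if $\bigcap_{\tau\in\Sigma}\Theta_\tau=\emptyset$. In that case, finitely many of the sets $\Theta_\tau(v,k)$ with $\tau\in\Sigma$ already have empty intersection. Fix one such finite family for each inconsistent $\Sigma$, and call the pairs $(v,k)$ occurring in it the *witnesses* of $\Sigma$.

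*Step 2: choice of separable subspaces.* There exist countable $\mathbb Q$-linear subspaces $D_V\subset V$, $D_X\subset X$ and $D_Y\subset Y$ with the three properties below. Here a test is called *rational* if $A\subset D_X$, $t$ is rational, and $U$ has rational radius and center in $D_X\times D_Y$.

(a) $e_0\in D_X\times D_Y$ and $T(D_V)\subset D_X$.

(b) $d(e,S)=d(e,S\cap(D_X\times D_Y))$ for all $e\in D_X\times D_Y$.

(c) The witnesses of every inconsistent finite set of rational tests lie in $D_V\times D_Y$.

Indeed, each instance of these requirements depends on finitely many points and is met by adding countably many points. Start with the components of $e_0$, meet all current instances, take rational spans, and repeat. The unions of the resulting increasing sequences have the required properties.

Let $V_0,X_0,Y_0$ be the closures of $D_V,D_X,D_Y$. Put $E_0:=X_0\times Y_0$ and $S_0:=S\cap E_0$. By (b), $d_{S_0}=d_S$ on $E_0$.

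*Step 3: stationarity in $E_0$.* Choose $\gamma>0$ so small that (3.1) remains true when $\gamma$ is added to its left-hand side. Apply Lemma 2.1 to $\phi|_{X_0}$ with $W=Y_0$. Denote the resulting function on $E_0$ by $G_0$, so that $G-\gamma\le G_0\le G$ there.

Apply Proposition 2.1 to $G_0$ on $\{e\in S_0:\|e-e_0\|\le\lambda\}$. We obtain $e=(x,y)\in S_0\cap B(e_0,\lambda)$ at which $G_0+\varepsilon\|\cdot-e\|$ has a local minimum over $S_0$. This function is $K$-Lipschitz, so $e$ is a local minimum point in $E_0$ of

$$G_0+\varepsilon\|\cdot-e\|+Kd_S .$$

Restriction to a subspace does not increase Clarke's derivative. Hence the sum rule and (2.2) give $\theta_0\in\Theta$ such that $f_0:=\theta_0\circ\phi|_{X_0}$ satisfies

$$f_0^\circ(x;h)+\langle\theta_0,k\rangle+Kd_S^\circ(e;(h,k))+\varepsilon\|(h,k)\|\ge0\quad\text{for all }(h,k)\in E_0. \tag{3.4}$$

*Step 4: change of multiplier.* For each $n$, take an open ball $U_n\ni e$ of radius $1/n$ with center in $D_X\times D_Y$. The function

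$$P_n(v):=\inf\{\langle\theta_0,k\rangle+J_{U_n}(Tv,k):\ k\in nB_{Y_0}\}$$

is convex and Lipschitz on $V_0$. By (3.4), $f_0^\circ(x;Tv)+P_n(v)\ge0$ for all $v\in V_0$. Apply Lemma 2.2 in $V_0$ and $X_0$ with $\delta=1/n$. It gives a rational test $\tau_n=(A_n,t_n,U_n,n)$ with $A_n\subset B(x,1/n)$ and $t_n<1/n$ such that

$$\theta_0\in\Theta_{\tau_n}(v,k)\quad\text{for all }(v,k)\in nB_{V_0}\times nB_{Y_0}.$$

By (c), no finite set of the tests $\tau_n$ is inconsistent. By compactness, there exists $\theta\in\bigcap_n\Theta_{\tau_n}$.

Fix any $(v,k)\in V\times Y$. Then $\theta$ satisfies (3.3) for $\tau_n$ when $n$ is large. Letting $n\to\infty$ and using the upper semicontinuity of $d_S^\circ$, we obtain, with $h=Tv$,

$$(\theta\circ\phi)^\circ(x;h)+\langle\theta,k\rangle+Kd_S^\circ(e;(h,k))+\varepsilon\|(h,k)\|\ge0 .$$

Since $T(V)$ is dense, this holds for all $(h,k)\in X\times Y$. The left-hand side is the support function of the weak$^*$ compact convex set

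$$\partial_c(\theta\circ\phi)(x)\times\{\theta\}+K\partial_cd_S(e)+\varepsilon(B_{X^*}\times B_{Y^*}).$$

This set therefore contains the origin, and (3.2) follows. □

We next normalize the multiplier. The resulting alternative yields both the Fermat rule and the open mapping theorem.

**Theorem 3.2.** *Let $X$ be WCG, $\phi:X\to Y$ locally Lipschitz, $\Phi:X\to2^Y$ closed, and $C\subset Y$ any closed convex cone. Suppose that $(x_0,y_0)\in\mathrm{Gr}(\Phi)$, $b\in Y$ and $\varepsilon,\lambda>0$ satisfy*

$$d(b,\phi(x_0)+y_0+C)<\varepsilon\lambda .$$

*Then there exists $(x,y)\in\mathrm{Gr}(\Phi)$ with $\|x-x_0\|+\|y-y_0\|<\lambda$ for which one of the following holds.*

(i) *$b\in\phi(x)+y+C$.*

(ii) *There exists $c^*\in C^+$ with $\|c^*\|=1$ such that $\langle c^*,\phi(x)+y-b\rangle>0$ and*

$$0\in\partial_c(c^*\circ\phi)(x)+D_c^*\Phi(x,y)(c^*+\varepsilon B_{Y^*})+\varepsilon B_{X^*}.$$

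*Proof.* Put $S:=\mathrm{Gr}(\Phi)$, $e_0:=(x_0,y_0)$, $F(x,y):=\phi(x)+y-b$ and $\rho(e):=d(F(e),-C)$. Choose $\beta\in(1/2,1)$ with $\rho(e_0)<\beta^2\varepsilon\lambda$. By Proposition 2.1, there exists $e_1=(x_1,y_1)\in S\cap B(e_0,\lambda)$ such that

$$m:=\rho(e_1)\le\rho(e)+\beta^2\varepsilon\|e-e_1\|\quad\text{for all }e\in S. \tag{3.5}$$

If $m=0$, then (i) holds at $e_1$. Suppose that $m>0$, and let

$$\Theta:=\{\theta\in C^+\cap B_{Y^*}:\ \langle\theta,F(e_1)\rangle\ge\beta m\}.$$

This set is convex and weak$^*$ compact. By (2.1), it is nonempty and its elements satisfy $\langle\theta,F(e_1)\rangle\le\|\theta\|m$. Thus $\|\theta\|\ge\beta$ on $\Theta$.

Choose $r>0$ so small that $B(e_1,r)\subset B(e_0,\lambda)$, that $\phi$ is Lipschitz on $x_1+rB_X$, and that

$$\|F(e)-F(e_1)\|\le(1-\beta)m/2\quad\text{whenever }\|e-e_1\|\le r.$$

For such $e$, every maximizer in (2.1) at the point $F(e)$ belongs to $\Theta$, so $\rho(e)=\sigma_\Theta(F(e))$. Moreover $\langle\theta,F(e)\rangle>0$ for all $\theta\in\Theta$.

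Composing $\phi$ with the radial retraction onto $x_1+rB_X$ gives a Lipschitz mapping $\tilde\phi$ on $X$ that agrees with $\phi$ on this ball. By (3.5), Theorem 3.1 applies to $\tilde\phi-b$, with $(e_1,\beta\varepsilon,r)$ in place of $(e_0,\varepsilon,\lambda)$. Dividing the resulting inclusion (3.2) by $\|\theta\|\ge\beta$ gives (ii) with $c^*=\theta/\|\theta\|$. □

For the rest of this section, $C$ is again pointed and different from $\{0\}$.

**Theorem 3.3.** *Let $X$ be WCG and let $(\bar x,\bar y)$ be a local Pareto solution of (1.1). Then for every $\varepsilon>0$ there exist $x_\varepsilon\in\bar x+\varepsilon B_X$, $y_\varepsilon\in\Phi(x_\varepsilon)\cap(\bar y+\varepsilon B_Y)$ and $c^*\in C^+$ with $\|c^*\|=1$ such that (1.4) holds.*

*Proof.* Take $\lambda\in(0,\varepsilon)$ such that the Pareto property holds on $B(\bar x,\lambda)$. Choose $c_0\in C$ with $0<\|c_0\|<\varepsilon\lambda$, and apply Theorem 3.2 at $(\bar x,\bar y)$ with $b:=\phi(\bar x)+\bar y-c_0$. Alternative (i) would give

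$$\phi(x)+y\in\phi(\bar x)+\bar y-(c_0+C).$$

This is impossible, since pointedness implies $c_0+C\subset C\setminus\{0\}$. Hence (ii) holds. □

Taking $\Phi=\Phi_\Omega$ gives the following result, which is (1.3) when $\Omega=X$.

**Corollary 3.1.** *Let $X$ be WCG, $\Omega\subset X$ closed and $\phi:X\to Y$ locally Lipschitz. Let $\bar x$ be a local Pareto solution for $\phi$ on $\Omega$. Then for every $\varepsilon>0$ there exist $x_\varepsilon\in\Omega\cap(\bar x+\varepsilon B_X)$ and $c^*\in C^+$ with $\|c^*\|=1$ such that*

$$0\in\partial_c(c^*\circ\phi)(x_\varepsilon)+N_c(\Omega,x_\varepsilon)+\varepsilon B_{X^*}.$$

*Remark.* Suppose that $X$ is an arbitrary Banach space and $\Omega=X$. The residual can still be made small on any prescribed WCG subspace $X_1$. Indeed, apply Corollary 3.1 to $\phi(\bar x+\cdot)$ on $X_1$, and extend the resulting subgradient by the Hahn–Banach theorem. This gives $x^*\in\partial_c(c^*\circ\phi)(x_\varepsilon)$ with $\|x^*|_{X_1}\|\le\varepsilon$.

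Now let $Z$ be any Banach space, $C_Z\subset Z$ a closed convex cone (possibly $\{0\}$), and $\psi:X\to Z$ locally Lipschitz. Consider the problem

$$C-\min\ \big(\phi(x)+\Phi(x)\big)\quad\text{subject to}\quad\psi(x)\in-C_Z. \tag{3.6}$$

Its local Pareto solutions are defined as before, with $\bar x$ and $x$ required to be feasible. An exact multiplier rule for a problem of this type is given in [24, Theorem 4.3], assuming Asplund spaces, dually compact cones and the Aubin property of $\Phi$. The following fuzzy rule uses none of these assumptions.

**Theorem 3.4.** *Let $X$ be WCG and let $(\bar x,\bar y)$ be a local Pareto solution of (3.6). Then for every $\varepsilon>0$ there exist $(x_\varepsilon,y_\varepsilon)\in\mathrm{Gr}(\Phi)$ within $\varepsilon$ of $(\bar x,\bar y)$, $c^*\in C^+$ and $z^*\in C_Z^+$ such that $\|c^*\|+\|z^*\|=1$, $\ -\varepsilon\le\langle z^*,\psi(\bar x)\rangle\le0$, and*

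$$0\in\partial_c(c^*\circ\phi+z^*\circ\psi)(x_\varepsilon)+D_c^*\Phi(x_\varepsilon,y_\varepsilon)(c^*+\varepsilon B_{Y^*})+\varepsilon B_{X^*}.$$

*Proof.* Take $\lambda\in(0,\varepsilon/3)$ so small that, on $B(\bar x,\lambda)$, the Pareto property holds and both $\phi$ and $\psi$ stay within $\varepsilon/3$ of their values at $\bar x$. Choose $c_0\in C$ with $0<\|c_0\|<\min\{\varepsilon\lambda,\varepsilon/3\}$.

Give $Y\times Z$ the maximum norm. Apply Theorem 3.2 at $(\bar x,(\bar y,0))$ to the mapping $(\phi,\psi)$, the multifunction $\Phi(\cdot)\times\{0\}$, the cone $C\times C_Z$ and the point $b:=(\phi(\bar x)+\bar y-c_0,\,0)$. The distance in the hypothesis of that theorem is at most $\|c_0\|$, because $\psi(\bar x)\in-C_Z$.

Alternative (i) contradicts the Pareto property. Alternative (ii) gives the required inclusion, since the normal cone to $\mathrm{Gr}(\Phi)\times\{0\}$ is the product of the normal cone to $\mathrm{Gr}(\Phi)$ with $Z^*$. It also gives

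$$0<\langle c^*,\phi(x_\varepsilon)-\phi(\bar x)+y_\varepsilon-\bar y+c_0\rangle+\langle z^*,\psi(x_\varepsilon)\rangle\le\varepsilon+\langle z^*,\psi(\bar x)\rangle .$$

Finally, $\langle z^*,\psi(\bar x)\rangle\le0$ by feasibility. □

## 4. Counterexamples and the function space setting

The examples in this section come from one construction. For $s\in[0,1]$ and $t\in\mathbb R$, let

$$w_s(t):=\max\{0,\ 2s-4|t+s|\}.$$

This function is jointly continuous and $4$-Lipschitz in $t$. It vanishes unless $-3s/2<t<-s/2$, and $w_s(-s)=2s$.

For a nonempty set $\Gamma$, let $Q:=[0,1]^\Gamma$ with the product topology, and define

$$f_s(u):=\sum_{\alpha\in\Gamma}\big(u_\alpha+w_{s_\alpha}(u_\alpha)\big)\quad\text{for }s\in Q,\ u\in\ell_1(\Gamma).$$

Each $f_s$ is $5$-Lipschitz and vanishes at $0$. For fixed $u$ the series converges uniformly in $s$, so $f_s(u)$ is continuous in $s$. The choice $s_\alpha=\max\{-u_\alpha,0\}$ shows that

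$$\max_{s\in Q}f_s(u)\ge\|u\|_1\quad\text{whenever }\|u\|_1\le1. \tag{4.1}$$

**Example 4.1.** Let $X=\ell_1(\Gamma)$, let $Y$ be the space of continuous functions on $Q$ with its natural cone, and put $\phi(u)(s):=f_s(u)$. By (4.1), the origin is a local Pareto solution for $\phi$. A positive functional $c^*$ of norm one is a probability measure on $Q$. If $\nu_\alpha$ are its marginals, then

$$(c^*\circ\phi)(u)=\sum_\alpha g_\alpha(u_\alpha),\qquad g_\alpha(t):=t+\int w_s(t)\,d\nu_\alpha(s).$$

(a) *Let $\Gamma$ be a singleton.* On $(-r,r)$, the function $g_\alpha(t)-t$ has Lipschitz constant at most $4\nu_\alpha((0,2r))$, which tends to $0$ with $r$. Hence $\partial_c(c^*\circ\phi)(0)=\{1\}$ for every such $c^*$. Thus one cannot take $x_\varepsilon=\bar x$ in (1.3), even when $X=\mathbb R$ and the cone has interior points. This reflects the known lack of closedness of scalarized subdifferentials (cf. [10]).

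(b) *Let $\Gamma=\mathbb N$.* Fix $u$, $c^*$ and an integer $N>9$, and put $t_j:=4^{-j}/N$ for $1\le j\le N$. Choose $\alpha$ with $|u_\alpha|\le t_N/N$. The functions $s\mapsto w_s(-t_j)$ are bounded by $4t_j$ and vanish outside the disjoint intervals $(2t_j/3,2t_j)$. Hence some $j$ satisfies $g_\alpha(-t_j)\le-(1-4/N)t_j$.

Replacing $u_\alpha$ by $-t_j$ moves $u$ by at most $(1+1/N)t_j$ and lowers $c^*\circ\phi$ by at least $(1-9/N)t_j$. Since $N$ is arbitrary, no point $u$ locally minimizes $c^*\circ\phi+\varepsilon\|\cdot-u\|$ with $\varepsilon<1$. So (1.3), which holds here by Corollary 3.1, does not arise from approximate minimality of any linear scalarization. In particular, $\partial_c$ cannot be replaced in it by $\hat\partial$.

For uncountable $\Gamma$ the rule itself fails, and the failure passes to every larger space.

**Theorem 4.1.** *Let $X$ be a Banach space containing an isomorphic copy of $\ell_1(\omega_1)$, and let $C$ be the natural cone of $\ell_\infty$. Then there exists a Lipschitz mapping $\phi:X\to\ell_\infty$ for which $0$ is a local Pareto solution and*

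$$d\big(0,\partial_c(c^*\circ\phi)(x)\big)\ge1\quad\text{for all }x\in X\text{ and all }c^*\in C^+\text{ with }\|c^*\|=1.$$

*Proof.* Let $\Gamma$ have cardinality $\aleph_1$. Identify $\ell_1(\Gamma)$ with a closed subspace $E$ of $X$ so that $\|u\|\le\|u\|_1\le M\|u\|$ on $E$, and put $L:=5M$. Each $f_s$ is $L$-Lipschitz on $E$, and

$$\tilde f_s(x):=\inf_{u\in E}\{f_s(u)+2L\|x-u\|\}$$

is a $2L$-Lipschitz extension of it to $X$. By the Hewitt–Marczewski–Pondiczery theorem [8, Theorem 2.3.15], $Q$ contains a dense sequence $(s^n)$. Define

$$\phi(x):=\big(\tilde f_{s^n}(x)+3L\,d_E(x)\big)_{n\in\mathbb N}.$$

Then $\phi$ is a Lipschitz mapping into $\ell_\infty$ with $\phi(0)=0$.

Let $0<\|x\|\le1/(3M)$ and choose $u\in E$ with $\|x-u\|\le\frac54d_E(x)$. Then $\|u\|_1\le1$. By (4.1) and the density of $(s^n)$,

$$\sup_n\phi(x)_n\ge\|u\|_1-2L\|x-u\|+3L\,d_E(x)\ge\|u\|_1+\tfrac L2d_E(x)>0 .$$

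Thus $\phi(x)\notin-C$, and $0$ is a local Pareto solution.

Fix $c^*\in C^+$ with $\|c^*\|=1$. It takes the value $1$ at $(1,1,\dots)$, so $c^*\circ\phi$ is the sum of $3Ld_E$ and a $2L$-Lipschitz function. If $x\notin E$, every subgradient of the convex function $d_E$ at $x$ has norm one. Every element of $\partial_c(c^*\circ\phi)(x)$ then has norm at least $L\ge1$.

Now let $x\in E$. Its support is countable, so $x_\alpha=0$ for some $\alpha$. Let $e_\alpha$ be the corresponding basis vector. Let $\nu$ be the Borel probability measure on $[0,1]$ defined by

$$\int\chi\,d\nu=\big\langle c^*,(\chi(s^n_\alpha))_n\big\rangle\quad\text{for all continuous }\chi:[0,1]\to\mathbb R.$$

Fix $r>0$, and let $\|x'-x\|\le r/(4M)$ and $0<t\le r$. In the infimum defining $\tilde f_s(x')$, it suffices to use those $u$ for which

$$f_s(u)+2L\|x'-u\|\le f_s(x)+2L\|x'-x\|.$$

Such $u$ satisfy $\|u-x\|\le4\|x'-x\|$, and hence $|u_\alpha|\le r$. Using $u-te_\alpha$ in the infimum at $x'-te_\alpha$, we obtain

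$$\tilde f_s(x'-te_\alpha)-\tilde f_s(x')\le-t+\chi(s_\alpha),\qquad\chi(\xi):=\max_{|a|\le r}|w_\xi(a-t)-w_\xi(a)| .$$

The function $\chi$ is continuous, is bounded by $4t$, and vanishes outside $(0,4r)$. Also $d_E(x'-te_\alpha)=d_E(x')$. Applying $c^*$ therefore gives

$$(c^*\circ\phi)(x'-te_\alpha)-(c^*\circ\phi)(x')\le-t+4t\,\nu((0,4r)).$$

Letting $r\downarrow0$, we find $(c^*\circ\phi)^\circ(x;-e_\alpha)\le-1$. Since $\|e_\alpha\|\le1$, every element of $\partial_c(c^*\circ\phi)(x)$ has norm at least one. □

Every Banach function space over a $\sigma$-finite measure is a $\sigma$-Dedekind complete Banach lattice with a weak order unit. For such lattices the two preceding results give a complete answer.

**Corollary 4.1.** *Let $X$ be a $\sigma$-Dedekind complete Banach lattice with a weak order unit. The following are equivalent.*

(i) *For every Banach space $Y$, every closed convex pointed cone $C\ne\{0\}$ in $Y$ and every locally Lipschitz $\phi:X\to Y$, each local Pareto solution satisfies (1.3) for all $\varepsilon>0$.*

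(ii) *The same holds for $Y=\ell_\infty$ with its natural cone.*

(iii) *The norm of $X$ is order continuous.*

*Proof.* Clearly (i) implies (ii). If (iii) fails, then $X$ contains a copy of $\ell_\infty$ [14, Section 2.4], and hence a copy of $\ell_1(\omega_1)$. So (ii) fails by Theorem 4.1.

If (iii) holds and $u$ is a weak order unit, then the interval $[0,u]$ is weakly compact [14, Theorem 2.4.2]. Its span is dense, because $x\wedge nu\to x$ in norm for every $x\ge0$. Thus $X$ is WCG, and Corollary 3.1 gives (i). □

## 5. Open mapping theorems

If the scalarized Fermat rule fails uniformly near a point, then only alternative (i) of Theorem 3.2 can occur there. This gives a solvability criterion. In this section $C$ need not be pointed and may be $\{0\}$.

**Theorem 5.1.** *Let $X$ be WCG, $Y$ a Banach space, $C\subset Y$ a closed convex cone, $\Omega\subset X$ closed and $\phi:X\to Y$ locally Lipschitz. Let $x_0\in\Omega$ and $\kappa,\lambda>0$. Suppose that*

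$$d\big(0,\partial_c(c^*\circ\phi)(x)+N_c(\Omega,x)\big)\ge\kappa$$

*for all $x\in\Omega\cap B(x_0,\lambda)$ and all $c^*\in C^+$ with $\|c^*\|=1$. Then every $b\in Y$ with $d(b,\phi(x_0)+C)<\kappa\lambda$ satisfies*

$$d\big(x_0,\{x\in\Omega:\ b\in\phi(x)+C\}\big)\le\kappa^{-1}\,d(b,\phi(x_0)+C).$$

*Proof.* Put $\delta:=d(b,\phi(x_0)+C)$. Take any $\lambda'\in(\delta/\kappa,\lambda)$, and choose $\varepsilon\in(0,\kappa)$ with $\delta<\varepsilon\lambda'$. Apply Theorem 3.2 with $\Phi=\Phi_\Omega$ and radius $\lambda'$. The hypothesis excludes alternative (ii), so $b\in\phi(x)+C$ for some $x\in\Omega\cap B(x_0,\lambda')$. Now let $\lambda'\downarrow\delta/\kappa$. □

The case $C=\{0\}$ and $\Omega=X$ extends the open mapping theorem of Clarke and Pourciau.

**Corollary 5.1.** *Let $X$ be WCG, $Y$ a Banach space, $\phi:X\to Y$ locally Lipschitz and $\kappa,\lambda>0$. Suppose that $\|x^*\|\ge\kappa\|y^*\|$ whenever $x\in B(x_0,\lambda)$, $y^*\in Y^*$ and $x^*\in\partial_c(y^*\circ\phi)(x)$. Then*

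$$\phi(B(x_0,\lambda))\supset B(\phi(x_0),\kappa\lambda).$$

*If the hypothesis holds at every $x\in X$, then $\phi$ is onto.*

*Remark.* The rate $\kappa$ is best possible, as linear operators show. The hypothesis holds, in particular, if for each $x$ and each unit $y^*$ there is $h\in B_X$ with $(y^*\circ\phi)^\circ(x;h)\le-\kappa$. Both the direction $h$ and the neighborhood of $x$ on which it gives descent may depend on $y^*$ without any uniformity. The mapping of Theorem 4.1, with $x_0=0$ and $b$ a small negative constant sequence, shows that Theorem 5.1 fails on every space containing $\ell_1(\omega_1)$.

*Remark.* Two questions are left open. We do not know whether (1.3) holds on every Banach space that contains no copy of $\ell_1(\omega_1)$. Nor do we know whether, for separable $X$, Clarke's subdifferential in (1.3) can be replaced by Ioffe's approximate subdifferential.
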